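# How Much Can Sound Answer Subsumption Prune?

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer subsumption shrinks the tables of a logic program by keeping only the best answers. Earlier work gives conditions under which this is safe for a given program. We ask which *problems* have any sound program with a small table, where sound means correct for every order of deriving and discarding answers.

We prove an unconditional trade-off for definite programs with bounded clause length, arbitrary built-ins and an arbitrary subsumption order. Suppose that a sound program decides Hamiltonicity of $n$-vertex digraphs, that its final table has at most $K$ answers, and that at most $m\ge n$ arcs are indispensable to any one of them. Then $\log_2K\ge \Omega\big(n^2/(m\log_2^3(2m/n))\big)-2$. In contrast, bipartite matching and linear systems in $n$ variables need only two answers with $m=O(n)$. For linear equations modulo 2, a sound `max` program is exponentially cheaper, in table size times rounds, than every `min`/`max` program that meets the condition of Vandenbroucke et al. Finally, for programs that only add costs, we determine the least table size for the asymmetric travelling salesman problem up to a polynomial factor.

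## 1 Introduction

A tabled predicate with answer subsumption retains an answer only until a better one appears (Guo and Gupta 2008; Swift and Warren 2012). Vandenbroucke et al. (2016) showed that this can change the meaning of a program, and gave a sufficient condition for safety, which we call the *fusion condition*. They suspected that correct programs violating it are contrived. They also proposed to study subsumption as a greedy strategy, in the manner of matroid theory.

The following program builds a minimum spanning tree.

```prolog
:- table forest(index,first,min).
forest(0,[],0).
forest(N1,F1,C1) :- forest(N,F,C), edge(U,V,W),
                    add_acyclic(U-V,F,F1), N1 is N+1, C1 is C+W.
```

Of the exponentially many forests, it keeps one of each size. It violates the fusion condition, since a discarded forest may admit a cheap edge that the retained forest does not. It is nevertheless correct, because forests form a matroid.

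Could a sufficiently clever program do the same for tours? Known lower bounds for pure dynamic programming do not answer this question. They concern circuit models in which spanning trees or matchings are already exponentially hard (Jukna and Seiwert 2019; Cavalar et al. 2025), and both problems are easy for sound subsumption.

There is one trivial way to obtain a small table: copy the whole graph into a single answer and pass it to a built-in. Our main result (Theorem 4.2) shows that, for Hamiltonian cycles, something close to this is the only way. If a definite program with bounded clause length is sound and has polynomial tables, then some final answer depends on each of $\Omega(n^2/\log^4n)$ arcs. If its answers depend on only $O(n)$ arcs, as paths, forests and cycle covers do, then its table has size $2^{\Omega(n)}$. This holds for any subsumption order and any built-ins.

Two further results accompany it. For `min` and `max`, insisting on the fusion condition can cost an exponential factor, however the program is rewritten (Theorem 3.2). For programs that only add costs, like the one above, greedy pruning saves at most a polynomial factor in table size on the asymmetric travelling salesman problem (Theorem 4.3). Proofs are in Appendix A.

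## 2 Background: Tabling with Subsumption

We work in a single stratum and treat every derived predicate as tabled.

### 2.1 Programs and Modes

The countably many ground atoms are divided into input *facts* and derived *answers*. A *database* is a finite set of facts. A *program* consists of:

- a possibly infinite set of ground clauses $a\leftarrow B$, where $a$ is an answer and $B$ is a set of at most $b$ atoms;
- a preorder $\preceq$ on answers, where $a\preceq a'$ means that $a'$ subsumes $a$.

We call $b$ the *body length*. Built-ins disappear on grounding, so they may be arbitrary relations on terms, provided they do not consult the database. Our lower bounds allow a different program for each input size.

For a database $D$ and a set $S$ of answers, put
$$T_D(S)=\{a\mid a\leftarrow B\text{ is a clause and }B\subseteq S\cup D\},\qquad M(D)=\mathsf{lfp}(T_D).$$
Write ${\downarrow}S$ for the set of answers subsumed by members of $S$. A program *decides* a problem if it has an answer `goal`, comparable to no other answer, that belongs to $M(D)$ exactly when $D$ is a yes-instance.

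The *key* of an answer consists of its predicate and indexed arguments. The modes `min` and `max` order each key linearly. Adding `first` arguments, as in the introduction, makes tied answers equivalent. The mode `po` orders each key partially. For a `lattice` mode we also add the clauses $p(k,x\vee y)\leftarrow p(k,x),p(k,y)$. Then $M(D)$ is the join-closed least model used by Vandenbroucke et al.

### 2.2 Soundness

A set of answers is *reachable* on $D$ if it arises from $\emptyset$ by finitely many steps of two kinds:

1. add a member of $T_D(S)$ to the current set $S$;
2. delete a member of $S$ that is subsumed by another member.

The set $S$ is *complete* if $T_D(S)\subseteq{\downarrow}S$, which is when an engine may stop. A program is *sound on $D$* if every reachable complete set $S$ satisfies $M(D)\subseteq{\downarrow}S$.

In this notation, the fusion condition reads
$$T_D({\downarrow}S)\subseteq{\downarrow}T_D(S)\quad\text{for all finite }S. \tag{1}$$
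For `min` and `max` with attained extrema, this is Equation (5) of Vandenbroucke et al. and the pre-mappability of Zaniolo et al. (2017).

**Proposition 2.1.** *A program is sound on $D$ in each of the following cases.*

*(a) It satisfies (1).*

*(b) It uses lattice modes and is correct in the sense of Vandenbroucke et al.: its greedy operator is monotone, and the least fixed point of that operator is the aggregate of $M(D)$.*

*(c) The preorder is antisymmetric, and every member of $M(D)$ is subsumed by an answer with a proof tree whose answers are all maximal in $M(D)$.*

Case (c) arises when, for a partial order, the keys can be evaluated one after another with immediate pruning and this yields the right table.

### 2.3 Table Size and Sensitivity

Fix an enumeration of the answers. Suppose that a finite subset of $M(D)$ subsumes all of $M(D)$. Let $\mathrm{Opt}(D)$ contain the first member of each maximal equivalence class of $M(D)$. Then $M(D)\subseteq{\downarrow}\mathrm{Opt}(D)$, and no correct table has fewer answers. We call $|\mathrm{Opt}(D)|$ the *table size*. If there is no such finite subset, the table size is infinite.

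A fact $e\in D$ is *essential* for $a\in M(D)$ if $a\notin M(D\setminus\{e\})$. The *sensitivity* on $D$ is the largest number of essential facts of a maximal answer. Bounds on table size and sensitivity refer to the worst case over the databases under discussion.

An essential fact occurs in every proof of the answer. A program whose answers have proofs using at most $m$ facts therefore has sensitivity at most $m$. The forest program, for instance, has sensitivity below $n$.

The lower bound uses the following property of finite tables:
$$D'\subseteq D\ \text{ and }\ a\in\mathrm{Opt}(D)\cap M(D')\quad\Longrightarrow\quad a\in\mathrm{Opt}(D'). \tag{2}$$
It holds because $M(D')\subseteq M(D)$, so deleting facts only removes competitors of $a$.

## 3 The Power of Sound Subsumption

### 3.1 Exchange Programs

Consider a problem whose yes-instances are closed under adding facts. Following Sharir and Welzl (1992), we call it *LP-type of dimension $m$* if there is a map $\mathrm{val}$ from databases to a linear order such that:

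1. $X\subseteq D$ implies $\mathrm{val}(X)\le\mathrm{val}(D)$;
2. if $X\subseteq D$ and $\mathrm{val}(X)<\mathrm{val}(D)$, then $\mathrm{val}(X)<\mathrm{val}(X\cup\{e\})$ for some $e\in D$;
3. every database has a subset of the same value with at most $m$ facts;
4. the value of a database determines whether it is a yes-instance.

Its *exchange program* has one key for `best`, ordered by $\mathrm{val}$:

```prolog
best([]).
best(Y) :- best(X), fact(E), small_subset(Y,[E|X]).   % at most m facts
goal    :- best(X), yes_instance(X).
```

**Proposition 3.1.** *The exchange program of an LP-type problem of dimension $m$ decides that problem. It is sound on every database, with table size at most $2$ and sensitivity at most $m$.*

**Example 1.** Infeasibility of linear inequalities in $n$ variables is a standard LP-type problem of dimension $n+1$. The value is the least Euclidean norm of a solution, or $\infty$ if there is none.

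**Example 2.** Perfect matching in bipartite graphs with $n+n$ vertices is LP-type of dimension $2n$. The value is a lexicographically ordered pair: the matching number, and the number of left vertices missed by some maximum matching. These are the left vertices that alternating paths reach from the unmatched ones, for any fixed maximum matching.

Properties 1 and 4 are clear. The matching and an alternating forest witness property 3. For property 2, suppose that no single edge of $D$ augments the matching of $X$ or enlarges the reached set. Then alternating search in $D$ reaches the same vertices as in $X$, and the values agree.

**Example 3.** Every monotone problem on $N$ possible facts is LP-type of dimension $N$. Take as value the bit vector of the database, read as an integer. This is the copying program of the introduction.

### 3.2 Beyond the Fusion Condition

For a `min`/`max` program, the *greedy iteration* starts with $S_0=\emptyset$ and lets $S_{i+1}$ consist of the best answer of each key in $T_D(S_i)$. It *takes $R$ rounds* if these best answers exist and $S_R=\mathrm{Opt}(D)$ for every database $D$.

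In the problem $\mathrm{XOR}_n$, the facts are equations $x_i+x_j+x_k=c$ over $\mathbb F_2$ in $n$ variables. The yes-instances are the unsolvable systems.

**Theorem 3.2.**

*(a) Some `max` program with body length $2$ and polynomial-time built-ins decides $\mathrm{XOR}_n$ and is sound on every database. It has table size at most $2$ and sensitivity at most $n+1$, and takes $n+3$ rounds.*

*(b) There is $\varepsilon>0$ such that the following holds for every fixed $b$ and all large $n$. If a `min`/`max` program of body length $b$ decides $\mathrm{XOR}_n$, satisfies (1) on every database, has table size $K$ and takes $R$ rounds, then $KR\ge2^{n^{\varepsilon}}$.*

The program in (a) simply selects a basis greedily. The gap between soundness and the fusion condition therefore occurs in a natural program, and no choice of auxiliary `min`/`max` predicates or arithmetic closes it.

## 4 The Limits of Sound Subsumption

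### 4.1 Planted Solutions

We hide a random solution $\Pi$ among random noise $Z$.

**Theorem 4.1.** *Let $D_0$ and $U$ be disjoint finite sets of facts, $\Pi$ a random subset of $U$, $h\ge1$ an integer and $\sigma>0$. Assume that:*

*(P1) $D_0\cup\Pi$ is always a yes-instance;*

*(P2) $\Pr[J\subseteq\Pi]\le\sigma^{|J|}$ for every $J\subseteq U$ with $|J|\le bh$;*

*(P3) for at least half of the sets $Z\subseteq U$, the database $D_0\cup Z\cup J$ is a no-instance for every $J\subseteq U$ with $|J|\le h$.*

*Suppose that, on all databases $D_0\cup X$ with $X\subseteq U$, a program of body length $b$ decides the problem, is sound, and has table size at most $K$ and sensitivity at most $h/(6\sigma)$. Then $K>2^{h-1}$.*

The intuition is that a few planted facts look like noise. A small table is therefore unlikely to hold an answer that needs between $h+1$ and $bh$ of them. A single clause cannot jump across this range, so an engine can become stuck below it and miss the solution.

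### 4.2 Hamiltonian Cycles

The facts are now the arcs on the vertex set $\{1,\dots,n\}$.

**Theorem 4.2 (Main Theorem).** *For every $b$ there is $c>0$ with the following property. Let $m\ge n\ge2$. Suppose that a program of body length $b$ decides Hamiltonicity of $n$-vertex digraphs, is sound on all of them, and has table size at most $K$ and sensitivity at most $m$. Then*
$$\log_2K\ \ge\ \frac{c\,n^2}{m\,\log_2^3(2m/n)}-2 .$$
*In particular, $m=O(n)$ implies $K=2^{\Omega(n)}$, and $K=n^{O(1)}$ implies $m=\Omega(n^2/\log^4n)$.*

The first consequence is optimal up to the constant in the exponent, because the recurrence of Held and Karp (1962) has $m=n$ and $K=O(n2^n)$. The second is optimal up to the logarithmic factor, by Example 3.

The theorem also applies to programs that compute a cheapest tour in an arbitrary digraph. Give every arc weight one and derive `goal` from any tour answer. This preserves soundness and adds one answer with at most $n$ essential facts.

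**Example 4.** Soundness cannot be replaced by correctness under one schedule. Add to the copying program a clock that, after $n^2+3$ rounds, derives an answer `best(top)`. Let this answer subsume all other `best` answers and occur in no body. The final table has polynomial size and sensitivity at most $n$. An engine that works in synchronous rounds, retaining answers until they are subsumed, computes it correctly. An engine that runs the clock first misses `goal`.

### 4.3 Additive Programs

For programs shaped like the forest program we can determine the exponent. Here a database assigns a positive integer weight to every arc of the complete digraph.

An *additive program of degree $r$* has finitely many *states*, each with a key. Many states may share a key. Its answers are pairs $(q,c)$ of a state and a cost in $\mathbb N$. We have $(q,c)\preceq(q',c')$ when the keys agree and $c'\le c$. Its clauses are all instances of schemata
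$$\Big(q_0,\ \sum_i c_i+\sum_j w_j\Big)\leftarrow(q_1,c_1),\dots,(q_p,c_p),\ \mathit{arc}(e_1,w_1),\dots,\mathit{arc}(e_g,w_g),$$
where the states and arcs are fixed and $p,g\le r$. The program *solves TSP* if the least cost at a designated key always equals the cost of a cheapest tour.

**Theorem 4.3.** *Fix $r\ge1$ and let $n$ be large. Every additive program of degree $r$ that solves TSP on $n$ vertices and is sound for all weights has at least*
$$\frac1n\binom{n}{\lfloor n/(r+1)\rfloor}$$
*keys. A program with one state per key attains this bound up to a polynomial factor.*

For $r=1$, the Held–Karp table is thus optimal up to a polynomial factor. Sharing keys between states reduces spanning trees to $n$ keys, but saves almost nothing for tours.

## 5 Related Work

**Conditions for Soundness.** Vandenbroucke et al. (2016) and Zaniolo et al. (2017) give sufficient conditions on a fixed program. We know of no earlier table-size lower bound that ranges over sound programs and arbitrary subsumption orders.

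**Circuits.** Jerrum and Snir (1982) prove exponential bounds for tours in $(\min,+)$ circuits, and Kluk and Nederlof (2025) give bounds in terms of pathwidth. These circuits correspond to additive programs with one state per key and acyclic dependencies. They need size $2^{\Omega(\sqrt n)}$ for spanning trees (Jukna and Seiwert 2019). Theorem 4.3 ends with a count in the style of Jerrum and Snir. Its new step forces each relevant key to commit to one pair of vertex sets.

Monotone Boolean circuits need size $2^{n^{\Omega(1)}}$ for matching (Cavalar et al. 2025) and for $\mathrm{XOR}_n$ (Göös et al. 2019). Hence they cannot efficiently simulate the programs covered by Theorem 4.2. Theorem 3.2(b) is a reduction to the latter bound.

**Models of Dynamic Programming.** Helman (1989) and Bompadre (2012) prove exponential bounds in models based on dominance between partial solutions. The priority models of Alekhnovich et al. (2011) and Buresh-Oppenheim et al. (2011) also include greedy algorithms. Those models extend a solution one input item at a time, and the latter paper shows that matching is hard in its model. Our programs may combine answers and revise earlier choices.

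**Proof Techniques.** Comparing planted solutions with random noise is familiar from the approximation method (Razborov 1985; Rossman 2014). Andreev (1987) and Harnik and Raz (2000) use codes and limited independence to build hard monotone functions. The double count in A.4 is related to the sampling lemma of Gärtner and Welzl (2001). The variable chains in A.5 come from the textbook reduction to Hamiltonicity (Sipser 2012). Proposition 3.1 restates the usual basis-improvement algorithm as a logic program.

**Unrestricted Algorithms.** A recent preprint (arXiv:2612.27184) announces a subexponential algorithm for TSP. Our bounds concern the programs of Section 2 and use no complexity assumption, so they do not conflict with it.

## 6 Conclusion and Future Work

Sound answer subsumption captures greedy and exchange algorithms. For `min` and `max`, it can be exponentially cheaper than anything the fusion condition permits. Even so, a sound definite program of bounded body length cannot decide Hamiltonicity with a polynomial table unless a single answer depends on a nearly quadratic number of arcs.

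We have shown that the trade-off is nearly tight only at its two ends, and the intermediate range remains open. It would also be valuable to characterise the optimisation problems that have sound additive programs with polynomially many keys, as matroids do for the ordinary greedy algorithm.

## Appendix A Proofs and Calculations

### A.1 Reachability and Proof of Proposition 2.1

**Lemma A.1.** *A finite set $S$ is reachable on $D$ if each of its members has a proof tree over $D$ whose answers all lie in ${\downarrow}S$.*

*Proof.* Add the answers of these trees from the leaves upwards. Then delete those outside $S$. ∎

For Proposition 2.1, let $S$ be reachable and complete. Then $S$ is a finite subset of $M(D)$.

(a) We have $T_D({\downarrow}S)\subseteq{\downarrow}T_D(S)\subseteq{\downarrow}S$. Hence ${\downarrow}S$ contains the least fixed point.

(b) Completeness for the join clauses gives each key of $S$ a greatest answer. These answers form a table $t$. Completeness for the other clauses says that the greedy operator maps $t$ to a table below $t$. By the Knaster–Tarski theorem its least fixed point, the aggregate of $M(D)$, lies below $t$.

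(c) Use induction on a proof tree of maximal answers. If the body answers of a node $a$ lie in $S$, then $a\in{\downarrow}S$. Maximality and antisymmetry give $a\in S$. ∎

### A.2 Proof of Proposition 3.1

The derivable `best` answers are the subsets of $D$ with at most $m$ facts. By properties 3 and 4 and the monotonicity of the problem, `goal` is derivable exactly on yes-instances. Every answer has a proof using at most $m$ facts, and there are at most two maximal classes.

Let $S$ be reachable and complete. It contains a `best` answer, and we choose one, $\mathtt{best}(X)$, of greatest value. If $\mathrm{val}(X)<\mathrm{val}(D)$, properties 2 and 3 give a member of $T_D(S)$ of greater value, contradicting completeness. So $\mathrm{val}(X)=\mathrm{val}(D)$, and $\mathtt{best}(X)$ subsumes every derivable `best` answer. If $D$ is a yes-instance then so is $X$, and completeness puts `goal` in $S$. ∎

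### A.3 Proof of Theorem 3.2

(a) Call a set of equations *independent* if its augmented coefficient vectors in $\mathbb F_2^{n+1}$ are linearly independent. Give the $i$-th possible equation weight $2^i$, and represent a set by its total weight. Table `best` with mode `max`, using these clauses:

- $\mathtt{best}(\emptyset)$;
- $\mathtt{best}(Y)\leftarrow\mathtt{best}(X),e$, for independent $Y\subseteq X\cup\{e\}$ with $|X\setminus Y|\le1$;
- $\mathtt{goal}\leftarrow\mathtt{best}(X)$, for unsolvable $X$.

The derivable sets are the independent subsets of $D$, which have at most $n+1$ members. In a matroid with positive weights, an independent set that no addition or single exchange improves is a heaviest basis. A basis of $D$ has the same solutions as $D$. This gives correctness, soundness, and the bounds on table size and sensitivity.

After $i$ steps, the matroid greedy algorithm holds the heaviest independent set of at most $i$ elements. By induction this set is the entry of $S_{i+1}$. Hence $S_{n+3}=\mathrm{Opt}(D)$.

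(b) A *monotone real circuit* has Boolean inputs and output, and its gates are arbitrary nondecreasing real functions. We use two published results.

- For some $\delta>0$ and all large $n$, monotone real circuits of fan-in two for $\mathrm{XOR}_n$ have size at least $2^{n^\delta}$. This is the bound of Göös et al. (2019), with the lifting theorem of Garg et al. (2020) taken in its version for real circuits.
- For fixed $b\ge2$, a monotone real circuit with $N$ inputs, size $s$ and fan-in $b$ can be converted into one of fan-in two and size $O(sN^{b-2})$ (Hrubeš and Pudlák 2018).

There are $N=O(n^3)$ possible facts. Every key used on some database is used on the database of all facts, so at most $K$ keys are used. For each such key $k$, let $V_k$ be the finite chain of answers with that key that occur in some $S_i$ with $i\le R$, on some database. Add a bottom element $\bot$, and number the chain $0,1,2,\dots$

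For each set $\tau$ of at most $b$ keys and facts, define a gate $g_{k,\tau}$. It receives a member of $V_{k'}$ for each key $k'\in\tau$ and a bit for each fact in $\tau$. Call an atom *available* if it is a fact with bit $1$ or an answer subsumed by one of the received answers. The gate returns the greatest member of $V_k$ that heads a clause whose body atoms are all available, or $\bot$ if there is none. This function is nondecreasing and extends to a nondecreasing real function.

Apply these gates to $S_i$ and $D$. Every output other than $\bot$ lies in $T_D({\downarrow}S_i)\subseteq{\downarrow}T_D(S_i)$. The entry of $S_{i+1}$ at $k$ is an output for a suitable $\tau$. That entry therefore equals $\max_\tau g_{k,\tau}$.

Stacking $R$ such layers and reading `goal` gives a circuit for $\mathrm{XOR}_n$ of size $O(RK(K+N)^b)$ and fan-in $\max(b,2)$. The two cited results give the claim with $\varepsilon=\delta/2$. ∎

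### A.4 Proof of Theorem 4.1

Let $m\le h/(6\sigma)$ be the sensitivity, and suppose that $K\le2^{h-1}$. For $J\subseteq X\subseteq U$, call $J$ *critical in $X$* if all facts of $J$ are essential, in $D_0\cup X$, for a single answer of $\mathrm{Opt}(D_0\cup X)$. Each $X$ has at most $K\binom mj$ critical sets of size $j$.

**Choosing the database.** Choose $Z\subseteq U$ uniformly and independently of $\Pi$. Let $E$ be the event that some $J\subseteq\Pi\setminus Z$ with $h<|J|\le bh$ is critical in $Z\cup J$. The substitution $X=Z\cup J$ is a bijection from disjoint pairs $(Z,J)$ to pairs $(X,J)$ with $J\subseteq X$. The union bound and (P2) give
$$
\begin{aligned}
\Pr[E]&\le\sum_{j=h+1}^{bh}\ \sum_{X\subseteq U}2^{-|U|}\,\sigma^j\,\big|\{J\text{ critical in }X:|J|=j\}\big|\\
&\le K\sum_{j>h}\Big(\frac{\mathrm e\,m\sigma}{j}\Big)^j\le K\sum_{j>h}\Big(\frac{\mathrm e}6\Big)^j<K2^{-h}\le\frac12 .
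\end{aligned}
$$
We can therefore fix an outcome $(Z,\Pi)$ outside $E$ in which $Z$ has the property in (P3). Put $D=D_0\cup Z\cup\Pi$. For $J\subseteq\Pi\setminus Z$ put $D[J]=D_0\cup Z\cup J$, and define
$$S=\bigcup\{\mathrm{Opt}(D[J])\mid J\subseteq\Pi\setminus Z,\ |J|\le h\}.$$

**The set $S$ is reachable on $D$.** It is finite. A member of $\mathrm{Opt}(D[J])$ has a proof tree whose answers lie in $M(D[J])\subseteq{\downarrow}\mathrm{Opt}(D[J])$. So Lemma A.1 applies.

**The set $S$ is complete on $D$.** Let $a\leftarrow B$ be a clause with $B\subseteq S\cup D$. Each atom of $B$ lies in $M(D[J])\cup D[J]$ for some $J$ of size at most $h$. For facts, this uses $h\ge1$. Taking the union of these sets gives $a\in M(D[J])$ for some $J\subseteq\Pi\setminus Z$ with $|J|\le bh$.

Choose $a'\in\mathrm{Opt}(D[J])$ with $a\preceq a'$. Let $J'\subseteq J$ be inclusion-minimal with $a'\in M(D[J'])$. By (2), $a'\in\mathrm{Opt}(D[J'])$. By minimality, every fact of $J'$ is essential for $a'$ in $D[J']$. Thus $J'$ is critical in $Z\cup J'$. Since $E$ fails, $|J'|\le h$. Hence $a'\in S$ and $a\in{\downarrow}S$.

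**The set $S$ is wrong.** By the choice of $Z$, it does not contain `goal`, and no other answer subsumes `goal`. By (P1), `goal` belongs to $M(D_0\cup\Pi)\subseteq M(D)$. This contradicts soundness. ∎

### A.5 Proof of Theorem 4.2

Let $h$ and $u$ be positive integers, to be chosen at the end. Put
$$d=bh,\qquad \ell=\lceil75d\sqrt u\,\rceil,\qquad k=24u\ell,\qquad t=2^u .$$

**A sparse matrix.** There is a $k\times\ell$ matrix $A$ over $\mathbb F_2$, with at most six ones per row, in which any $d$ rows are linearly independent.

To see this, let each row be the sum of six independent uniform unit vectors. If $j$ given rows sum to zero, their $6j$ unit vectors can be split into equal pairs. There are $(6j-1)!!\le(3j)^{3j}$ pairings, and each consists of equal pairs with probability $\ell^{-3j}$. A dependency among at most $d$ rows thus has probability at most
$$\sum_{j=1}^d\Big(\frac{\mathrm ek}j\Big)^j\Big(\frac{3j}\ell\Big)^{3j}=\sum_{j=1}^d\Big(\frac{648\,\mathrm e\,u j^2}{\ell^2}\Big)^j\le\sum_{j\ge1}3^{-j}<1 .$$

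**The planted sets.** Let $U=\{1,\dots,k\}\times\mathbb F_2^u\times\mathbb F_2^u$. For $y,z\in\mathbb F_2^{\ell\times u}$ define
$$\Pi(y,z)=\{(i,(Ay)_i,(Az)_i)\mid1\le i\le k\},$$
where the subscript selects a row. Let $\Pi=\Pi(y,z)$ for uniform $y$ and $z$. Any $d$ of the pairs $((Ay)_i,(Az)_i)$ are independent and uniform. A set with two triples of the same index $i$ is never contained in $\Pi$. This gives (P2) with $\sigma=t^{-2}$.

For fixed $y,z$ and uniform $Z\subseteq U$, Hoeffding's inequality gives
$$\Pr\big[\,|\Pi(y,z)\setminus Z|\le k/4\,\big]\le\mathrm e^{-k/8}=\mathrm e^{-3u\ell}.$$
There are $4^{u\ell}$ pairs $(y,z)$, and $4\mathrm e^{-3}<1/2$. Since $h\le k/4$, at least half of the sets $Z$ satisfy
$$|\Pi(y,z)\setminus Z|>h\quad\text{for all }y,z. \tag{3}$$

**The digraph.** We realise the $kt^2$ elements of $U$ as arcs on only $O(kt)$ vertices.

A Boolean circuit of fan-in two and size $O(kt)$ computes, from $y$ and $z$, all the indicator bits
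$$\lambda_{i,\alpha}=[(Ay)_i=\alpha],\qquad\mu_{i,\beta}=[(Az)_i=\beta].$$
Indeed, each row takes $O(u)$ gates and its decoder takes $O(t)$. Let $\varphi$ be the usual CNF, with a variable for each input and gate, whose models are the correct evaluations of this circuit. It has $O(kt)$ variables and literal occurrences. Besides the clauses of $\varphi$, consider the unit clauses $L_{i,\alpha}=\neg\lambda_{i,\alpha}$ and $R_{i,\beta}=\neg\mu_{i,\beta}$.

Number the variables $1,\dots,V$. The digraph $D_0$ has a vertex for each clause, including the unit clauses, and junction vertices $g_1,\dots,g_{V+k+1}$. It has the following further parts.

- A variable $v$ with $p$ occurrences has a *chain*
$$\mathit{left},\ s_0,\ x_1,\ x_1',\ s_1,\ \dots,\ x_p,\ x_p',\ s_p,\ \mathit{right},$$
with arcs in both directions between consecutive vertices. Both ends have an arc from $g_v$ and an arc to $g_{v+1}$.
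- If the $j$-th occurrence of $v$ is positive and lies in clause $C$, there is a *detour* $x_j\to C\to x_j'$. If it is negative, the detour is $x_j'\to C\to x_j$.
- There are arcs $g_{V+i}\to L_{i,\alpha}$ and $R_{i,\beta}\to g_{V+i+1}$ for all $i,\alpha,\beta$.
- A directed path leads from $g_{V+k+1}$ to $g_1$. Lengthening it pads the graph to any larger number of vertices.

Identify $(i,\alpha,\beta)\in U$ with the arc $L_{i,\alpha}\to R_{i,\beta}$.

**Claim.** *For $X\subseteq U$, the digraph $D_0\cup X$ is Hamiltonian if and only if $X$ contains some $\Pi(y,z)$.*

Suppose that $\Pi(y,z)\subseteq X$. Evaluate the circuit on $y,z$. Traverse the chains of true variables from left to right, and the other chains from right to left. Visit each satisfied clause by one detour. The unsatisfied clauses are exactly $L_{i,(Ay)_i}$ and $R_{i,(Az)_i}$ for each $i$. Visit these between $g_{V+i}$ and $g_{V+i+1}$, and return to $g_1$.

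Conversely, take a Hamiltonian cycle. Each $s_j$ has only two neighbours, so it is adjacent to both on the cycle. The remaining cycle neighbour of $x_j$ is $x_j'$ or its clause vertex, and symmetrically for $x_j'$. Hence either $x_j$ and $x_j'$ are adjacent on the cycle, or the cycle uses their whole detour. This has two consequences.

1. A clause vertex with one cycle neighbour in a chain has both its cycle neighbours there.
2. Each chain, with the detours taken from it, is traversed contiguously in one direction.

Declare a variable true if its chain is traversed from left to right. Every clause visited by a detour is then satisfied. This includes all clauses of $\varphi$, so the assignment is the evaluation of the circuit on some $y,z$.

The successor of $g_{V+i}$ is some $L_{i,\alpha}$. By consequence 1, the cycle continues along an arc of $X$ to some $R_{i,\beta}$, and then to $g_{V+i+1}$. Every other $L_{i,\alpha'}$ must be entered from a chain, and every other $R_{i,\beta'}$ must be left towards a chain. These unit clauses are therefore satisfied, which forces $(Ay)_i=\alpha$ and $(Az)_i=\beta$. Thus $\Pi(y,z)\subseteq X$, proving the claim.

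The claim gives (P1). Together with (3), it gives (P3).

**Parameters.** Before padding, the graph has at most $\gamma hu^{3/2}2^u$ vertices, where $\gamma\ge1$ depends only on $b$. Let $u$ be the least positive integer with
$$2^u\ge12\gamma\,(m/n)\,u^{3/2}.$$
Since $m\ge n$, we have $u\ge2$. Minimality gives $2^u<24\gamma(m/n)u^{3/2}$, and hence $u=O_b(\log_2(2m/n))$. Put
$$h=\Big\lfloor\frac n{\gamma u^{3/2}2^u}\Big\rfloor>\frac{n^2}{24\gamma^2mu^3}-1 .$$
If $h\ge1$, the graph can be padded to exactly $n$ vertices, and
$$\frac h{6\sigma}=\frac{h4^u}6\ge\frac{n2^u}{12\gamma u^{3/2}}\ge m .$$
Theorem 4.1 then gives $\log_2K>h-1$. If $h=0$, the same inequality holds because $K\ge1$. In both cases
$$\log_2K>\frac{n^2}{24\gamma^2mu^3}-2,$$
and the bound on $u$ completes the proof. ∎

### A.6 Proof of Theorem 4.3

**Lower bound.** Put $B=n+1$ and $H=B^{2n+1}$. For a tour $\pi$, viewed as a cyclic permutation, use the weights
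$$w_\pi(i,j)=H+B^{n+i}+B^j+[\pi(i)\ne j].$$
A *derivation* is a tree of clause schemata. The set of derivations does not depend on the weights. The *size* of a derivation is its number of arc occurrences.

If the size is at most $n$, no carries occur when the weights are added in base $B$. The digits of the cost then record the size, all out-degrees and all in-degrees. The last digit records the number of arcs outside $\pi$. We call the digits other than the last the *profile* of the derivation, and note that it does not depend on $\pi$. A derivation of size at most $n$ is cheaper than every derivation of larger size.

Let $s=\lfloor rn/(r+1)\rfloor$. Call a key *short* if it has a derivation of size at most $s$. A cheapest answer of a short key has the least profile among those derivations. *Its profile is therefore the same for every $\pi$.*

Fix $\pi$, and let $S_0$ contain one cheapest answer of each short key. All subderivations of these answers end in short keys, so $S_0$ is reachable by Lemma A.1. While some immediate consequence is not subsumed, add it and delete the previous answer of its key, if there is one. This process stops, because costs are natural numbers and there are finitely many keys. It never changes a short key, so every answer that it adds has only derivations of size greater than $s$.

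The final set is reachable and complete. By soundness it contains an answer whose cost is that of the cheapest tour, namely $\pi$. The digits of this cost show that every derivation of this answer uses exactly the arcs of $\pi$, once each.

This answer was added after $S_0$, since $n>s$. Trace the clause applications backwards from it, moving to a body answer added after $S_0$ whenever there is one. We reach an application of size greater than $s$ whose body answers all lie in $S_0$. It has at most $r$ arcs and at most $r$ body answers. One body answer therefore has a size $j$ with
$$\frac n{r+1}-1<\frac{s+1-r}{r}\le j\le s .$$
A derivation of this answer uses $j$ distinct arcs of $\pi$. Its profile specifies their set $I$ of tails and their set $O$ of heads, and $\pi(I)=O$.

The pair $(I,O)$ is determined by the key alone. At most $j!\,(n-j)!$ permutations map $I$ onto $O$, and both $j$ and $n-j$ are at least $\lfloor n/(r+1)\rfloor$. One key thus serves at most $n!\big/\binom n{\lfloor n/(r+1)\rfloor}$ of the $(n-1)!$ tours. The lower bound follows.

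**Upper bound.** Let $p=\lfloor n/(r+1)\rfloor+1$. Use a state, with its own key, for the paths from $i$ to $j$ with vertex set $X$, whenever $|X|\le p+1$ or $|X|\ge rp+1$. There are $n^{O(1)}\binom n{\lfloor n/(r+1)\rfloor}$ such states. Include clauses that:

- create a one-vertex path at cost zero;
- extend a path by one arc to a new vertex, when both states exist;
- concatenate $r$ paths of $p$ arcs each into a simple path;
- close a spanning path into a tour at the designated key.

For large $n$ we have $rp+1\le n$, so every tour can be derived, and only tours reach the designated key. Each key has one state and addition is monotone, so (1) holds. The program is sound by Proposition 2.1(a). ∎
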